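# The Maximum Convergence Rate of Distributed Newton Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each node of a communication network knows one term of a strongly convex sum with Lipschitz Hessians, and all nodes must find the minimizer. Many methods have been designed to do this quickly. We determine how quickly it can be done by any method: we obtain the optimal worst-case number of communication rounds, with its exact leading constant, in terms of network size, spectral gap and accuracy. First we give a consensus-based Newton method with the best possible size-independent linear rate. Next we continue it into a superlinear regime, in which the exponent of the rate doubles at regular intervals. Finally we prove a matching lower bound, valid even for randomized methods with unlimited messages. With uniformly smooth local functions, optimization attains the rate of average consensus. With local functions that are smooth only in mean square, its optimal rate is exactly the square root of the consensus rate.

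## I. Introduction

A network of sensors or processors often has to solve a problem whose data are spread over its nodes. Since each node talks only to its neighbors, the number of communication rounds is a basic measure of cost.

In distributed optimization the problem is to minimize the average of functions held by the nodes. Marelli, Xu, Fu and Huang [1] set out to solve it at the largest possible rate. They designed a consensus-based Newton method and tuned its step size. A perturbation argument led them to the approximate rate $\sqrt{\lambda_2}$, where $\lambda_2$ is the second eigenvalue of the consensus matrix. That is the maximum for one method, and here we find the maximum over all methods. Earlier work can be sorted by three criteria.

The first is the order of the derivatives used. For first order methods the optimal number of rounds is known up to a constant, and the rate depends on the condition number [2]. For centralized second order methods, the doubly logarithmic dependence of Newton's method on the accuracy is optimal [3]. For distributed second order methods, lower bounds with explicit dependence on the spectral gap are listed as open in [4].

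The second criterion is how local information is combined. Methods based on average consensus [1], [4]–[8] use short messages but are limited by its linear convergence. For example, [8] obtains a local factor $\lambda^{m/2}$ from $m$ consensus steps of factor $\lambda$. Finite-time consensus gives quadratic convergence, but an iteration of [9] takes about as many rounds as there are nodes. To our knowledge, neither the optimal rate nor the optimal transition between these regimes has been determined.

The third criterion is whether smoothness is assumed for each local function or only on average. For first order methods the weaker assumption costs a logarithmic factor [10], [11]. Mean-square Lipschitz Hessians are used for finite sums in [12]. We treat these cases together by bounding the $p$-th moment of the local smoothness constants, for any $p\in(1,\infty]$.

Let $\rho=e^{-1/\tau}$ be the consensus rate, with Chebyshev acceleration if the network is undirected. Let $I$ be the number of nodes, $J=I/\lceil\tau\rceil$ and $a=1-1/p$. We make three contributions. (1) We give a globally convergent Newton method with rate $\rho^{a}$ and constants independent of network size and dimension. The local functions may be nonconvex. (2) We continue this method beyond the accuracy $J^{-a}$, so that the exponent of its rate doubles every $\tau\ln J$ rounds. (3) We prove that no method is faster. The optimal number of rounds for all nodes to reach the accuracy

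$$\epsilon=J^{-a\,(2^m(1+s)-1)},\qquad m=0,1,2,\dots,\quad 0\le s\le 1,$$

is

$$(1+o(1))\,\Big(\tfrac12+m+s\Big)\,\tau\ln J\qquad\text{as }J\to\infty,$$

uniformly over all small $\epsilon$. The condition number enters only the $o(1)$ term.

Section II defines the problem and Section III presents the method. Sections IV and V analyze the linear and superlinear regimes. Section VI proves optimality, Section VII gives an example and Section VIII concludes.

## II. Problem statement

**Notation 1.** We write $\|\cdot\|$ for the Euclidean and operator norms. A *field* $\mathbf X=(X^1,\dots,X^I)$ assigns a vector or matrix to each node, and $\bar X$ is its average. A common value is identified with a constant field. Treating vectors as one-column matrices, we define the norm

$$[\mathbf X]=\sup_{\|v\|=1}\Big(\frac1I\sum_i\|X^iv\|^2\Big)^{1/2}.$$

For vectors this is the root mean square. For nodewise products and a common matrix $D$,

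$$\|\bar X\|\le[\mathbf X]\le\Big(\frac1I\sum_i\|X^i\|^2\Big)^{1/2},\qquad [\mathbf Y\mathbf XD]\le\max_i\|Y^i\|\,[\mathbf X]\,\|D\|. \tag{1}$$

A network is a nonnegative doubly stochastic matrix $W=[w^{i,j}]$ with $\|W-A\|\le\lambda$, where $A=\mathbf 1\mathbf 1^\top/I$ and $0<\lambda_0\le\lambda<1$. Node $j$ can send to node $i$ when $w^{i,j}>0$. We write $d(j,i)$ for the least number of hops from $j$ to $i$, and $d(U,S)$ for its minimum over $j\in U$, $i\in S$.

We treat two classes at once. The *balanced* class contains all such matrices, and for it we put $\rho=\lambda$. The *undirected* class contains the symmetric ones, and for it we put $\rho=\lambda/(1+\sqrt{1-\lambda^2})$. Let

$$\tau=\frac1{\ln(1/\rho)},\qquad h=\lceil\tau\rceil,\qquad J=\frac Ih,\qquad T=\tau\ln J .$$

Node $i$ holds a twice differentiable $f^i:\mathbb R^N\to\mathbb R$. The nodes seek the minimizer $x_\star$ of $f=\frac1I\sum_if^i$. Fix $p\in(1,\infty]$ and $\beta,\gamma,\delta,\zeta>0$ with $\beta\gamma>1$.

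**Assumption 1.** We have $\nabla^2f\succeq\beta^{-1}\mathbf I$. There are weights $L^i\ge0$ with $(\frac1I\sum_i(L^i)^p)^{1/p}\le1$ (for $p=\infty$, $\max_iL^i\le1$) such that, for all $x,x'$,

$$\|\nabla f^i(0)\|\le\zeta L^i,\qquad\|\nabla^2f^i(x)\|\le\gamma L^i,\qquad\|\nabla^2f^i(x)-\nabla^2f^i(x')\|\le\delta L^i\|x-x'\|.$$

With $a=1-1/p$, Hölder's inequality gives, for every node set $S$,

$$\frac1I\sum_{i\in S}L^i\le(|S|/I)^a. \tag{2}$$

In particular $f$ satisfies the same three bounds with weight $1$, and $\|x_\star\|\le\beta\zeta$.

**Remark 1.** For a suitable $\zeta$, the case $p=\infty$ includes the setting of [1, Assumption 2]. The case $p=2$ is mean-square smoothness.

A *method* may know $W$, the node labels, the weights and the constants. It may use shared randomness and messages of any length. Before, between and after the communication rounds, each node may query the value and any existing derivatives of its function at adaptively chosen points. Each node makes at most $Q$ queries in total. The budget $Q$ may depend arbitrarily on $I$, $\lambda$ and the accuracy, and polynomially on $N$.

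Let $K(\epsilon)$ be the least number of rounds in which some method achieves $\max_i\|x^i-x_\star\|\le\epsilon$ with probability at least $1/2$. This must hold on every $I$-node network of the class, in every dimension, for every problem satisfying Assumption 1. Let $K_{\rm rms}(\epsilon)$ be the corresponding number for the criterion $[\mathbf x-x_\star]\le\epsilon$, required on networks of all sizes.

Our goal is to compute these two quantities. The answer involves the increasing piecewise linear function

$$\phi(m+s)=2^m(1+s)-1,\qquad m=0,1,\dots,\quad0\le s\le1. \tag{3}$$

Throughout, $c,C>0$ and the constants in $O(\cdot)$ depend only on $p,\beta,\gamma,\delta,\zeta,\lambda_0$. We assume that $\epsilon$ is below such a constant and, in statements involving $J$ or $T$, that $J$ is above one. Note that $h\le C\tau$ and $\rho^{-h}\le C$.

## III. Proposed method

Section III-A builds the consensus procedure that we need. Section III-B uses it to distribute Newton's method, and Section III-C relates the result to earlier algorithms.

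### A. Static and nested average consensus

Put $G_t=W^t$ for the balanced class. For the undirected class put $G_t=\mathrm{Ch}_t(W/\lambda)/\mathrm{Ch}_t(1/\lambda)$, with $\mathrm{Ch}_t$ the Chebyshev polynomial, as in [2]. Applying $G_t$ to a field is *static consensus* and takes $t$ rounds. Since $\mathrm{Ch}_t(1/\lambda)=(\rho^t+\rho^{-t})/2$, in both cases $\|G_t-A\|\le2\rho^t$ and

$$[G_t\mathbf X-\bar X]\le2\rho^t[\mathbf X-\bar X]\le2\rho^t[\mathbf X]. \tag{4}$$

Now suppose that the nodes hold a vector field $\mathbf v$ and need $\frac1I\sum_iF^i(\bar v)$. Here $F^i$ is a vector or matrix valued map known to node $i$, defined on a known closed convex set $\mathcal C\ni\bar v$. Computing $\bar v$ first and averaging afterwards would require two successive consensus runs. We overlap them using dynamic average consensus [13].

Given $t$ rounds, let $M=\rho^{-t/p}$, and let $\Pi$ be the projection onto $\mathcal C$. Put $\mathbf F_{-1}=0$. For $0\le s\le\lfloor t/h\rfloor$, put $F_s^i=F^i(\Pi(G_{sh}\mathbf v)^i)$ if $L^i\le M$, and $F^i_s=0$ otherwise. The output of *nested consensus* is

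$$\hat{\mathbf F}=\sum_{s=0}^{\lfloor t/h\rfloor}G_{t-sh}(\mathbf F_s-\mathbf F_{s-1}). \tag{5}$$

The field $\mathbf F_s$ is available after $sh$ rounds, so (5) is available after $t$ rounds. Horner's or Clenshaw's recurrence evaluates the whole sum by transmitting one value per round.

**Lemma 1.** *Suppose that $[\mathbf v-\bar v]\le\sigma$, and that on $\mathcal C$ each $F^i$ is bounded by $bL^i$ and is $(bL^i/\sigma)$-Lipschitz. Then*

$$\Big[\hat{\mathbf F}-\frac1I\sum_iF^i(\bar v)\Big]\le Cb\,(1+t/\tau)\,\rho^{at}.$$

*Proof.* Let $F_*^i=F^i(\bar v)$ if $L^i\le M$, and $F_*^i=0$ otherwise. For $p=\infty$ no node is omitted. For $p<\infty$ the omitted nodes change the average by at most

$$\frac bI\sum_{L^i>M}L^i\le bM^{1-p}=b\rho^{at}.$$

By (1), (4) and the nonexpansiveness of $\Pi$, we have $[\mathbf F_s-\mathbf F_*]\le2Mb\rho^{sh}$. This also holds for $s=-1$. With $n=\lfloor t/h\rfloor$,

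$$\hat{\mathbf F}-\bar F_*=\sum_{s=0}^n(G_{t-sh}-A)(\mathbf F_s-\mathbf F_{s-1})+(\bar F_n-\bar F_*).$$

Each of these $n+2$ terms has norm at most $8Mb\rho^{t-h}\le Cb\rho^{at}$. ∎

### B. The proposed method

For points $z_0,z_1,\dots$ put $r_0=\nabla f(z_0)$, $D_0=\nabla^2f(z_0)$ and, for $j\ge1$,

$$r_j=\nabla f(z_j)-\nabla f(z_{j-1})-\nabla^2f(z_{j-1})(z_j-z_{j-1}),\qquad D_j=\nabla^2f(z_j)-\nabla^2f(z_{j-1}).$$

The linearizations of $\nabla f$ at $z_j$ and $z_{j-1}$ differ by $r_j+D_j(x-z_j)$. Hence

$$\nabla f(z_l)=\sum_{j=0}^l\big(r_j+D_j(z_l-z_j)\big),\qquad\nabla^2f(z_l)=\sum_{j=0}^lD_j. \tag{6}$$

The method averages each increment separately. Early increments are large but receive many rounds, while late ones are small and need few.

*Schedule.* Let $c_0=\min\{1/e,(\beta\delta)^{-2}\}$. Put $\epsilon_l=\epsilon^{(2/3)^{n-l}}$ for $-1\le l\le n$, where $n$ is the largest integer giving $\epsilon_0\le c_0$. Then $\epsilon_0>c_0^{3/2}$, $\epsilon_{l+1}=\epsilon_l^{3/2}$ and $n=O(\ln\ln(1/\epsilon))$. The method produces a field $\mathbf x_l$ at round $t_l$, where

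$$t_{l+1}=t_l+\Big\lceil\frac\tau a\ln\frac{\Lambda\epsilon_l}{\epsilon_{l+1}}\Big\rceil \tag{7}$$

and $\Lambda\ge3$ is a constant. We take $z_l=\bar x_l$.

*Initialization.* Let $R=\beta\zeta+1$, and let $\mathcal C_0$ be the ball of radius $2R$ about the origin. Starting from $\mathbf x=0$, repeat $\mathbf x\leftarrow G_t\mathbf x-\hat{\mathbf F}/\gamma$. Here $\hat{\mathbf F}$ estimates $\nabla f(\bar x)$ by $t$ rounds of nested consensus on $\mathcal C_0$. A constant number of repetitions, with $t=O(\tau)$, gives $\mathbf x_0$ at round $t_0$.

*Communication.* At round $t_j$, for each $l$ with $j\le l<n$, the nodes start three procedures that end at round $t_{l+1}$. These are static consensus for $z_j$, and nested consensus for $r_j$ and for $D_j$. For $j=0$ the nested procedures use $\mathbf v=\mathbf x_0$ and $\mathcal C_0$. For $j\ge1$ they use

$$\mathbf v=(\mathbf x_{j-1},\mathbf x_j),\qquad\mathcal C_j=\{(x,x'):\|x-x'\|\le2\epsilon_{j-1}\}.$$

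*Update.* For symmetric $X$, let $B_b(X)$ be obtained by replacing the eigenvalues of modulus above $b$ by zero. Put $b_0=\gamma$ and $b_j=2\delta\epsilon_{j-1}$ for $j\ge1$. At round $t_{l+1}$ a node has estimates $\hat z_j,\hat r_j,\check D_j$ for all $j\le l$. It sets $\hat D_j=B_{2b_j}(\check D_j)$ and computes

$$\hat g=\sum_{j=0}^l\big(\hat r_j+\hat D_j(\hat z_l-\hat z_j)\big),\qquad\hat H=\gamma\mathbf I+B_{\gamma-1/(2\beta)}\Big(\sum_{j=0}^l\hat D_j-\gamma\mathbf I\Big),$$

$$x_{l+1}=\hat z_l-\hat H^{-1}\hat g. \tag{8}$$

By construction $\hat H\succeq(2\beta)^{-1}\mathbf I$.

**Remark 2.** A message contains $O((\ln\ln(1/\epsilon))^2)$ vectors and matrices. A node needs its own weight and row of $W$, the constants, $\lambda$ and $\epsilon$. It needs neither labels nor the network size.

### C. Comparison with similar algorithms

Averaging local Taylor models is the idea behind Newton–Raphson consensus [5]. Gradient and Hessian tracking with an eigenvalue safeguard is used in [1]. Both methods stabilize the interaction between consensus and optimization by means of a step size. In (8) the step size is one, and stability comes from holding the expansion points $z_j$ fixed.

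The split (6) resembles multilevel Monte Carlo [14]. The threshold $M$ is the usual truncation for data with a bounded moment.

## IV. Convergence at a linear rate

The first result is global, and its constants are independent of $I$ and $N$.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) On networks of any size, the proposed method gives $[\mathbf x_n-x_\star]\le\epsilon$ within*

$$\frac\tau a\ln\frac1\epsilon+O\Big(\tau\ln\ln\frac1\epsilon\Big)\quad\text{rounds.}$$

*(b) With $T/2+O(\tau)$ additional rounds, every node obtains an estimate within $\epsilon$ of $x_\star$.*

*Proof.* (a) We prove by induction that $[\mathbf x_l-x_\star]\le\epsilon_l$. This implies $\|z_l-x_\star\|\le\epsilon_l$ and $[\mathbf x_l-z_l]\le\epsilon_l$.

Consider the initialization, and suppose that $E=[\mathbf x-x_\star]\le R$. A gradient step of size $1/\gamma$ contracts by the factor $1-1/(\beta\gamma)$. By (4) and Lemma 1, the next error is therefore at most

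$$\Big(1-\frac1{\beta\gamma}\Big)E+C(1+t/\tau)\rho^{at}.$$

Choose $t=O(\tau)$ so that the last term is at most $c_0^{3/2}/(2\beta\gamma)$. Then $E\le R$ is preserved, and $E\le c_0^{3/2}<\epsilon_0$ after $O(1)$ repetitions. Thus $t_0=O(\tau)$.

Now assume the claim up to $l$. In this step the constants $C$ do not depend on $\Lambda$. For $j\le l$ put $m=l+1-j$, $\Delta=t_{l+1}-t_j$ and $\omega_j=(1+\Delta/\tau)\rho^{a\Delta}$. By (7),

$$\rho^{a\Delta}\le\Lambda^{-m}\frac{\epsilon_{l+1}}{\epsilon_j},\qquad1+\frac\Delta\tau\le C\Big(\frac32\Big)^m\ln\Lambda\,\ln\frac1{\epsilon_j}.$$

Since $\epsilon_{j-1}^2=\epsilon_j^{4/3}$ and $\epsilon_j^{1/3}\ln(1/\epsilon_j)\le C$, summing over $j$ gives

$$\sum_{j=0}^l\epsilon_{j-1}^2\omega_j\le C\Gamma,\qquad\Gamma:=\frac{\ln\Lambda}\Lambda\,\epsilon_{l+1}. \tag{9}$$

Also, by (4), $[\hat{\mathbf z}_j-z_j]\le2\rho^{a\Delta}\epsilon_j\le2\Gamma$.

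For $j\ge1$ we have $(z_{j-1},z_j)\in\mathcal C_j$, and we can take $\sigma=2\epsilon_{j-1}$ in Lemma 1. The local map for $r_j$ is $Y^i(x,x')(x'-x)$, where

$$Y^i(x,x')=\int_0^1\big(\nabla^2f^i(x+s(x'-x))-\nabla^2f^i(x)\big)\,ds.$$

On $\mathcal C_j$, both $Y^i$ and the local map for $D_j$ are bounded by $CL^i\epsilon_{j-1}$ and are $CL^i$-Lipschitz. So the local map for $r_j$ is bounded by $CL^i\epsilon_{j-1}^2$ and is $CL^i\epsilon_{j-1}$-Lipschitz. Moreover $\|D_j\|\le b_j$. Lemma 1, together with Lemma 6 of Appendix A, gives

$$[\hat{\mathbf r}_j-r_j]\le C\epsilon_{j-1}^2\omega_j,\qquad[\hat{\mathbf D}_j-D_j]\le C\epsilon_{j-1}\omega_j,\qquad\|\hat D_j^i\|\le C\epsilon_{j-1}.$$

These bounds also hold for $j=0$, because $\epsilon_{-1}>c_0$.

Let $g=\nabla f(z_l)$ and $H=\nabla^2f(z_l)$. By (6),

$$\hat g-g=\sum_{j=0}^l\Big(\hat r_j-r_j+(\hat D_j-D_j)(z_l-z_j)+\hat D_j\big((\hat z_l-z_l)-(\hat z_j-z_j)\big)\Big).$$

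We have $\|z_l-z_j\|\le2\epsilon_{j-1}$ and $\sum_j\epsilon_{j-1}\le C$. So (1) and (9) give $[\hat{\mathbf g}-g]\le C\Gamma$.

Since $\|H-\gamma\mathbf I\|\le\gamma-1/\beta$, Lemma 6 gives $[\hat{\mathbf H}-H]\le C\sum_j\epsilon_{j-1}\omega_j$. As $\|g\|\le\gamma\epsilon_l$, it follows that $[\hat{\mathbf H}-H]\,\|g\|\le C\Gamma$. Finally,

$$x_{l+1}-(z_l-H^{-1}g)=(\hat z_l-z_l)-\hat H^{-1}(\hat g-g)+\hat H^{-1}(\hat H-H)H^{-1}g,$$

and this field has norm at most $C\Gamma$. The exact Newton point $z_l-H^{-1}g$ is within $\beta\delta\epsilon_l^2/2\le\epsilon_{l+1}/2$ of $x_\star$. A constant $\Lambda$ with $C\ln\Lambda/\Lambda\le1/2$ completes the induction. Summing (7) gives the number of rounds.

(b) Apply (a) with accuracy $\epsilon'=\epsilon/4$, and let $\mathbf u=G_t\mathbf x_n$ with $t=\lceil\tau\ln(4\sqrt J)\rceil$. By (4), $\sum_i\|u^i-z_n\|^2\le h\epsilon'^2/4$. So at most $h/4$ of the values $u^i$ are farther than $\epsilon'$ from $z_n$.

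The network is strongly connected, since $W^t\to A$. Within $h$ more rounds each node can therefore collect the values of $h$ distinct nodes. Following the majority rule of [16], it selects a value that is within $2\epsilon'$ of more than half of those collected. Every value within $\epsilon'$ of $z_n$ qualifies, and every qualifying value is within $2\epsilon'$ of such a value. The selected value is thus within $4\epsilon'$ of $x_\star$. ∎

## V. Convergence beyond the linear rate

Once the error falls below $J^{-a}$, it pays to use the Taylor models of distant nodes directly.

**Theorem 2.** *Let Assumption 1 hold, and define $y$ by $\epsilon=J^{-a\phi(y)}$.*

*(a) A deterministic method brings every node within $\epsilon$ of $x_\star$ in*

$$T\big(\tfrac12+y\big)+O\big(\tau(y+\ln\ln J)\big)\quad\text{rounds.}$$

*(b) At the cost of $T$ more rounds, messages can be limited to $O(\ln I)$ vectors and matrices, except in the $h$ rounds of the selection step of Theorem 1(b).*

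The proof needs two lemmas. The first refines the polynomial argument for the diameter in [15].

**Lemma 2.** *There is an even integer $T'\in[T,T+C\tau]$, common to all $I$-node networks of the class, such that all distances are at most $T'$. Moreover, for each $i$ and $u\in[0,1]$, the fraction of nodes $j$ with $d(j,i)\ge(1+u)T'/2$ is at most $J^{-u}/4$.*

*Proof.* If $t<d(U,S)$ then $\mathbf 1_S^\top G_t\mathbf 1_U=0$, so $|S||U|/I\le2\rho^t\sqrt{|S||U|}$. Consequently

$$|S||U|\le CI^2\rho^{2d(U,S)}.$$

By strong connectivity there is a set $S$ of $h$ nodes that reach $i$ within $h$ hops.

For $U=\{j:d(j,i)\ge s\}$ we have $d(U,S)\ge s-h$, and so $|U|/I\le CJ\rho^{2s}$. At $s=(1+u)T'/2$ this is at most $CJ^{-u}\rho^{T'-T}$.

If instead $U$ consists of $h$ nodes reached from a given $j$ within $h$ hops, then $d(U,S)\ge d(j,i)-2h$. This gives $J^{-2}\le C\rho^{2d(j,i)}$. Both claims follow when $T'-T$ is a sufficiently large multiple of $\tau$. ∎

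**Lemma 3.** *If $\|\xi^j-x_\star\|\le1/(2\beta\delta)$ for all $j$, then*

$$\frac1I\sum_j\big(\nabla f^j(\xi^j)+\nabla^2f^j(\xi^j)(x-\xi^j)\big)=0 \tag{10}$$

*has a unique solution, and it satisfies $\|x-x_\star\|\le\frac{\beta\delta}I\sum_jL^j\|\xi^j-x_\star\|^2$.*

*Proof.* The matrix of (10) is within $1/(2\beta)$ of $\nabla^2f(x_\star)$, so its inverse has norm at most $2\beta$. By Taylor's theorem and $\nabla f(x_\star)=0$, the left side at $x=x_\star$ has norm at most $\frac\delta{2I}\sum_jL^j\|\xi^j-x_\star\|^2$. ∎

*Proof of Theorem 2.* (a) Let $\theta=c/\ln J$, with $c$ so small that $e\beta\delta\theta(1+\ln J)\le1$. Let $k_0=\lceil T/2+C\tau\ln\ln J\rceil$ and $y_k=(k-k_0)/T'$. At each round $k\ge k_0$ we construct estimates with

$$\max_i\|x_k^i-x_\star\|\le\theta J^{-a\phi(y_k)}. \tag{11}$$

When $y_k\le1$ we have $\phi(y_k)=y_k$. If $C$ is large, Theorem 1(b) then delivers (11) by round $k$. We run one copy of that method for each such $k$, in parallel.

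From round $k_0$ on, each node also floods its current estimate, with its local gradient and Hessian there. When $y_k>1$, node $i$ obtains $x_k^i$ by solving (10) with $\xi^j=x^j_{k-d^j}$, where

$$d^j=\max\{d(j,i),T'/2\}=:(1+u^j)T'/2.$$

By Lemma 2, $u^j\in[0,1]$. So these data exist and have arrived.

The function $\phi$ has slope at least one and satisfies $\phi(y)=2\phi(y-1)+1$. Hence

$$2\phi(y_{k-d^j})=2\phi\Big(y_k-1+\frac{1-u^j}2\Big)\ge\phi(y_k)-u^j.$$

By induction and Lemma 3,

$$\|x_k^i-x_\star\|\le\beta\delta\,\theta^2J^{-a\phi(y_k)}\,\frac1I\sum_jL^jJ^{au^j}.$$

Group the nodes by $\ell=\lfloor u^j\ln J\rfloor$. By Lemma 2, group $\ell$ holds at most a fraction $e^{-\ell}$ of the nodes. By (2), it contributes at most $e^{a(\ell+1)}e^{-a\ell}\le e$ to the last average. There are at most $1+\ln J$ groups, so (11) follows from the choice of $\theta$. Taking $k=k_0+\lceil yT'\rceil$ proves (a).

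(b) Write $y=m+s$ as in (3). Theorem 1(b) gives the accuracy $\theta J^{-a(1+s)}$ in $T(\frac32+s)+O(\tau\ln\ln J)$ rounds. Then solve (10) $m$ times in succession, computing its coefficients in $T'$ rounds by Lemma 7 of Appendix B. By Lemma 3, the final error is at most $\theta J^{-a2^m(1+s)}\le\epsilon$. ∎

## VI. The maximum convergence rate

Our main result is that the bounds of Theorems 1(a) and 2(a) are optimal.

**Theorem 3.** *For both network classes the following hold.*

*(a) If $\epsilon=J^{-a\phi(y)}$, then*

$$K(\epsilon)=T\Big(\frac12+y\Big)\Big(1+O\Big(\frac{\ln\ln J}{\ln J}\Big)\Big).$$

*(b) The best size-independent linear rate is $\rho^{1-1/p}$. More precisely,*

$$K_{\rm rms}(\epsilon)=\frac\tau a\ln\frac1\epsilon+O\Big(\tau\ln\ln\frac1\epsilon\Big).$$

**Remark 3.** By (4), data bounded in mean square can be averaged at rate $\rho$. For $p=2$, optimization therefore takes twice as many rounds as consensus. The cause is a round trip. A remote group of nodes can send a value to be averaged immediately, but it must learn where the minimizer lies before it can send a useful derivative.

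It remains to prove the lower bounds. Lemma 4 forces information to travel along a prescribed route, and Lemma 5 makes that route as long as the spectral constraint allows.

Splitting a chain of hidden directions among distant nodes goes back to [17], [2], and random directions are used in [18]. A chain with quadratically shrinking scales appears in [3]. Small distant sets carrying large functions appear in [10], [11]. Our construction has to make both the decay per hop and the length of each hop sharp.

**Lemma 4.** *There is a constant $\kappa>0$ with the following property. Let $S_0,\dots,S_{n+1}$ be nonempty node sets in any network, at most four of them distinct. Put*

$$\pi_l=|S_l|/I,\qquad\eta_0=1,\qquad\eta_{l+1}=\kappa\pi_l^a\eta_l^2.$$

*Let $N\ge3\ln(2(n+1)I(Q+1))$, and consider a method using fewer than $\sum_{l=0}^nd(S_l,S_{l+1})$ rounds. Then, for some problem satisfying Assumption 1, with probability above $1/2$ all nodes of $S_{n+1}$ have error greater than $\eta_{n+1}$.*

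*Proof.* Draw $v_0,\dots,v_n$ independently and uniformly from $\{\pm N^{-1/2}\}^N$. Put $z_0=0$ and $z_{l+1}=z_l+2\eta_{l+1}v_l$. Let $\mathcal B_l$ be the closed ball with center $z_l$ and radius $\eta_l$. Fix a smooth $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$, and define

$$\psi_l(x)=2\eta_{l+1}\langle v_l,x-z_l\rangle\,\chi\big(\|x-z_l\|^2/\eta_l^2\big).$$

This function vanishes outside $\mathcal B_l$. For $\kappa<1/6$ the ball $\mathcal B_{l+1}$ lies strictly within distance $\eta_l/2$ of $z_l$. So the balls are nested, and $\psi_l$ is affine near $\mathcal B_{l+1}$. By scaling, with a constant independent of $N$,

$$\|\nabla^k\psi_l\|\le C\eta_{l+1}\eta_l^{1-k}\le C\kappa\pi_l^a,\qquad k=1,2,3. \tag{12}$$

At any point, at most one $\psi_l$ has a nonzero second or third derivative. At the origin, only $\psi_0$ has a nonzero gradient.

Let $\vartheta=(\beta\gamma)^{-1/3}<1$. Summing over the distinct sets $S$ in the list, put

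$$L^i=\vartheta+\frac{1-\vartheta}4\sum_{S\ni i}(|S|/I)^{-1/p}.$$

These weights are admissible by Minkowski's inequality. With $\mu=\vartheta\gamma\bar L$, define

$$f^i(x)=\frac{\vartheta\gamma L^i}2\|x\|^2-\mu\sum_{l\le n:\;i\in S_l}\frac{\psi_l(x)}{\pi_l},\qquad\text{so that}\qquad f(x)=\mu\Big(\frac{\|x\|^2}2-\sum_{l=0}^n\psi_l(x)\Big).$$

By (12) and $\pi_l^{a-1}=\pi_l^{-1/p}$, the terms $\psi_l$ contribute at most $C\kappa L^i$ to each local bound in Assumption 1. They contribute at most $C\kappa$ to $\nabla^2f$. Since $\vartheta\gamma<\gamma$ and $\mu\ge\vartheta^2\gamma>1/\beta$, the assumption holds for small $\kappa$. Also $\nabla f(z_{n+1})=\mu(z_{n+1}-\sum_l2\eta_{l+1}v_l)=0$, so $x_\star=z_{n+1}$.

Measure time by completed rounds, and put $k_0=0$ and $k_{l+1}=k_l+d(S_l,S_{l+1})$. Consider a modified run in which the answers to queries omit $\psi_l$ at all times before $k_l$. If the answers become inconsistent, let the method continue arbitrarily within its budget. Count each output as one more query.

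Fix $l\le n$. Before time $k_{l+1}$, the vectors $v_l,\dots,v_n$ affect the answers only at nodes of $S_l$, and only from time $k_l$ on. They therefore cannot influence $S_{l+1}$ before time $k_{l+1}$. So any query $x$ made in $S_{l+1}$ before that time is determined by $v_0,\dots,v_{l-1}$ and the randomness of the method.

If $x\in\mathcal B_{l+1}$, then $w=(x-z_l)/(2\eta_{l+1})$ satisfies $\|w-v_l\|\le1/2$. This implies $\langle w/\|w\|,v_l\rangle\ge\sqrt3/2$, which by Hoeffding's inequality has probability at most $e^{-3N/8}$. The probability that this happens for some $l$ and some such query is at most $(n+1)I(Q+1)e^{-3N/8}<1/2$.

Outside this event, every omitted term vanishes near the point queried, so the modified run coincides with the true one. The outputs of $S_{n+1}$ then lie outside $\mathcal B_{n+1}$. Averaging over $v_0,\dots,v_n$ yields one fixed problem with the required failure probability. ∎

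**Lemma 5.** *Let $u_0=0$ and $u_1,u_2,u_3\in[0,1]$. Each class contains an $I$-node network with disjoint node sets $V_0,\dots,V_3$ such that*

$$|V_\nu|\ge cIJ^{-u_\nu},\qquad d(V_\nu,V_{\nu'})\ge\frac{u_\nu+u_{\nu'}}2\,T-C\tau\ln\ln J\quad(\nu\ne\nu').$$

The construction is in Appendix C.

*Proof of Theorem 3.* The upper bounds are Theorems 2(a) and 1(a). Since $Q$ is polynomial in $N$, the dimension condition of Lemma 4 holds for large $N$.

(a) Let $y'=\max\{0,y-C_1/\ln J\}$, with $C_1$ chosen below, and write $y'=m+s$ with $m=\lfloor y'\rfloor$. Take $(u_1,u_2,u_3)=(s,1,1)$ in Lemma 5. Apply Lemma 4 with $n=m+1$ to the route

$$V_0,\ V_1,\ V_2,\ V_3,\ V_2,\ V_3,\ \dots$$

Its hops have lengths at least $sT/2$, then $(s+1)T/2$, then $T$ repeated $m$ times, each up to a loss of $C\tau\ln\ln J$. Its total length is therefore at least

$$T\big(\tfrac12+y\big)-O\big((1+y)\tau\ln\ln J\big).$$

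It suffices to show that $\eta_{n+1}\ge\epsilon$. We have $\eta_{l+1}\ge cJ^{-aw_l}\eta_l^2$, with $(w_0,\dots,w_n)=(0,s,1,\dots,1)$. Also $\sum_l2^{n-l}w_l=\phi(y')$ and $2^m\le1+\phi(y')$. Iterating gives

$$\ln(1/\eta_{n+1})\le a\phi(y')\ln J+C_2(1+\phi(y')), \tag{13}$$

with $C_2$ independent of $C_1$.

If $y'=0$, the right side is $C_2$, which is at most $\ln(1/\epsilon)$ for small $\epsilon$. If $y'>0$, the slope of $\phi$ on $[y',y]$ is at least $2^m\ge(1+\phi(y'))/2$. With $C_1=2C_2/a$, the right side of (13) is then at most $a\phi(y)\ln J=\ln(1/\epsilon)$.

(b) Take $u_1=u_2=u_3=1$ and the route $V_0,V_1,V_0$. Its length is at least $T-C\tau\ln\ln J$, and $\eta_2\ge cJ^{-a}$. Since $|V_0|\ge cI$, a method with fewer rounds has $[\mathbf x-x_\star]>c'J^{-a}$ with probability above $1/2$. Choose $J=\lfloor(c'/\epsilon)^{1/a}\rfloor$ and $I=hJ$. ∎

**Remark 4.** For small $\kappa$, every hard local function is strongly convex with condition number close to one. The lower bounds thus rely on neither nonconvexity nor poor conditioning.

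## VII. An example

The table gives the leading term of $K(\epsilon)/T$ from Theorem 3(a).

| Accuracy $\epsilon$ | small constant | $J^{-1/2}$ | $J^{-1}$ | $J^{-3}$ | $J^{-7}$ |
|---|---|---|---|---|---|
| $p=\infty$ | $1/2$ | $1$ | $3/2$ | $5/2$ | $7/2$ |
| $p=2$ | $1/2$ | $3/2$ | $2$ | $13/4$ | $35/8$ |

For the linear regime, take $\lambda=0.9838$, the value in the experiments of [1]. A rate of $\sqrt\lambda$ costs about 282 rounds per decimal digit. For $p=\infty$, the optimal leading cost is about 141 rounds per digit on balanced networks and 12.7 on undirected ones. For $p=2$ both figures double.

## VIII. Conclusion

We determined the optimal number of rounds for distributed strongly convex optimization with Lipschitz Hessians, including its leading constant. To leading order, the error at the worst node starts to fall after $T/2$ rounds. It then decays at rate $\rho^{1-1/p}$, and the exponent doubles every $T$ rounds.

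The result is a worst case over weighted networks of unrestricted degree. The lower bound needs a dimension at least logarithmic in the number of queries, and we did not optimize the dependence of the lower order terms on the conditioning. Below the accuracy $J^{-a}$, our exactly optimal method uses long messages. Whether the additional $T$ rounds in Theorem 2(b) are necessary for short messages remains open.

## Appendix A. Eigenvalue clipping

**Lemma 6.** *Let $\mathbf X$ be a field of symmetric matrices, and let $D$ be symmetric with $\|D\|\le b<b'$. Then*

$$[B_{b'}(\mathbf X)-D]\le\frac{b'}{b'-b}\,[\mathbf X-D].$$

*Proof.* Let $E^i$ project onto the discarded eigenspaces of $X^i$. For every $v$,

$$b'\|E^iv\|\le\|E^iX^iv\|\le\|(X^i-D)v\|+\|E^iDv\|.$$

Hence $(b'-b)[\mathbf E]\le[\mathbf X-D]$. Now apply (1) to $B_{b'}(X^i)-D=(\mathbf I-E^i)(X^i-D)-E^iD$. ∎

## Appendix B. Exact averaging with short messages

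The next argument borrows the multiplication of polynomial shares from [19].

**Lemma 7.** *If the network is known, all nodes can compute the exact average of a field in $T'$ rounds, with $O(\ln I)$ vectors or matrices per message.*

*Proof.* Draw $m=\lfloor8\ln(2I)\rfloor+1$ hubs $o_1,\dots,o_m$ independently and uniformly among the nodes. Apply Lemma 2 with $u=0$ to $W$ and to $W^\top$. By Hoeffding's inequality, for a given node and direction, at least half the hubs are farther than $T'/2$ with probability at most $e^{-m/8}<1/(2I)$. Fix hubs for which this never happens, and define

$$U_j(t)=\prod_{\ell:\,d(j,o_\ell)>T'/2}(1-t/\ell),\qquad Z_i(t)=\prod_{\ell:\,d(o_\ell,i)>T'/2}(1-t/\ell).$$

In $T'/2$ rounds, hub $\ell$ collects $s_\ell=\frac1I\sum_jU_j(\ell)X^j$ by adding along a shortest-path tree. In $T'/2$ further rounds it broadcasts $s_\ell$, which reaches every $i$ with $Z_i(\ell)\ne0$.

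Let $\alpha_1,\dots,\alpha_m$ be the Lagrange weights for evaluation at $0$ from the points $1,\dots,m$. Since $\deg(Z_iU_j)<m$, node $i$ obtains

$$\sum_\ell\alpha_\ell Z_i(\ell)s_\ell=\frac1I\sum_jZ_i(0)U_j(0)X^j=\bar X.\qquad∎$$

## Appendix C. Construction of the extremal networks

We prove Lemma 5 by attaching three funnels to a set of bulk nodes. The funnels are modeled on the biased walk and the winning streak chain [20].

*Spectral slack.* We have $\lambda=\ell(1/\tau)$, with $\ell(x)=e^{-x}$ for the balanced class and $\ell(x)=1/\cosh x$ for the undirected class. Put

$$\tau'=\frac\tau{1+C_3/\ln J},\qquad\lambda'=\ell(1/\tau'),\qquad q=e^{-2/\tau'}.$$

On each interval $(0,x_0]$, the derivative of $\ln(1-\ell(x))$ with respect to $\ln x$ is bounded below by a positive constant. So we can choose $C_3$ such that

$$1-\lambda'\ge(1+1/\ln J)(1-\lambda). \tag{14}$$

Note that $q\ge c$ and $c/\tau\le1-q\le C/\tau$.

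*Funnels.* A funnel consists of cells with masses $\mu_k$, and of flows $\Phi_{kk'}\ge0$ from cell $k'$ to cell $k$. The inflow and the outflow of each cell will be at most its mass. The *normalized matrix* of the funnel has entries $\Phi_{kk'}/\sqrt{\mu_k\mu_{k'}}$. For $u\in[0,1]$ and a small constant $c_1$, put

$$m=\max\Big\{0,\Big\lfloor\frac{\tau'}2(u\ln J-2\ln\ln J)\Big\rfloor\Big\},\qquad\mu_k=c_1Jq^k.$$

Then $m\ge uT/2-C\tau\ln\ln J$ and $q^m\ge\min\{1,J^{-u}\ln^2J\}$.

In the undirected case the cells are $0,\dots,m+h$, and the *core* consists of the cells $m,\dots,m+h$. The flow between $k$ and $k+1$ is $\mu_{k+1}/(1+q)$ in each direction. The last cell also has the self-flow $q\mu_{m+h}/(1+q)$. Inflow and outflow equal the mass in every cell except $0$. The normalized matrix is symmetric with row sums at most $2\sqrt q/(1+q)=\lambda'$, so its norm is at most $\lambda'$.

In the balanced case there are inbound cells $0,\dots,m$ and outbound cells $0^*,\dots,m^*$, where $k$ and $k^*$ both have mass $\mu_k$. The core is one further cell, of mass

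$$\mu_\bullet=\frac{q\mu_m}{(1+\sqrt q)(1-q)}.$$

The flows are:

- $\mu_{k+1}$ from $k$ to $k+1$, and from $(k+1)^*$ to $k^*$, for $0\le k<m$;
- $(1-q)\mu_\bullet$ from $m$ to the core, and from the core to $m^*$;
- $q\mu_\bullet$ from the core to itself.

Inflow equals mass in the core and in $1,\dots,m$. Outflow equals mass in the core and in $1^*,\dots,m^*$. After permuting rows and columns, the normalized matrix is a direct sum of a zero, scalars $\sqrt q$, and the block

$$\begin{bmatrix}q&\alpha\\\alpha&0\end{bmatrix},\qquad\alpha^2=q(1-\sqrt q).$$

This block has eigenvalues $\sqrt q$ and $q-\sqrt q$. So the normalized matrix has norm $\sqrt q=\lambda'$.

In both cases the total mass is at most $Cc_1I$, and we choose $c_1$ to make it at most $I/8$. The core has mass at least $cIJ^{-u}$. For large $J$, every cell has mass at least $\ln J$.

*Rounding.* Replace each cell by $n_k=\lceil\mu_k\rceil$ nodes, and add $n_k-\mu_k$ to its self-flow. Call the new flows $\tilde\Phi$. For nodes $i$ and $j$ in cells $k$ and $k'$, set $P^{i,j}=\tilde\Phi_{kk'}/(n_kn_{k'})$.

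The row and column sums of $P$ are at most one. They equal one wherever the inflow, respectively the outflow, equaled the mass. Since $n_k\le(1+1/\ln J)\mu_k$, inequality (14) gives, for all real $\xi,\xi'$,

$$\sum_{k,k'}\tilde\Phi_{kk'}\xi_k\xi'_{k'}\le\sum_k(\lambda'\mu_k+n_k-\mu_k)\frac{\xi_k^2+\xi_k'^2}2\le\lambda\sum_kn_k\frac{\xi_k^2+\xi_k'^2}2.$$

As $P$ is constant on blocks, this shows that $\|P\|\le\lambda$.

*Completion.* Take three disjoint funnels with parameters $u_1,u_2,u_3$, and let $V_1,V_2,V_3$ be their cores. Each funnel has at most $I/4$ nodes. Let $V_0$ be the remaining nodes, and extend $P$ by zero. With $r=\mathbf 1-P\mathbf 1$ and $r'=\mathbf 1-P^\top\mathbf 1$, put

$$W=P+\frac{r\,r'^\top}{\mathbf 1^\top r}.$$

This matrix is nonnegative and doubly stochastic, and it is symmetric when $P$ is. Its second singular value is $\|W-A\|$. That value is at most $\|P\|\le\lambda$, because $W-P$ has rank one.

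The added links leave only nodes with $r'_j>0$ and enter only nodes with $r_i>0$. So a path starting in a core stays in that funnel for its first $m$ hops. Likewise, a path ending in a core lies in that funnel for its last $m$ hops. The distance bounds follow. ∎
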